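\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Nonparametric quantile regression for time series with three replicates and a location--scale extension of Kotlarski's lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile regression for replicated data often starts from the sample quantile at each time point, and so needs the number of replicates to diverge. This paper shows that three replicates are enough when the response distribution has a common unknown shape, whose location and scale are latent, random and arbitrarily dependent. The main result extends Kotlarski's lemma to a latent scale. Under mild conditions, the law of three measurements $A+B\eps_j$ determines the law of every error and the joint law of $(A,B)$. The errors may be skewed, heavy tailed and differently distributed. The number three is optimal, and the differences between three measurements do not suffice. We use the result to estimate consistently the mean and variance functions of a time series of quantiles, at any fixed probability level. For bounded variables and an error distribution function with $r$ bounded derivatives, the estimator converges at the rate $(\log n)^{-r}$, which no fixed number of replicates can improve.
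\end{abstract}

\section{Introduction}\label{sec:intro}

In a replicated time series, several responses $Y_{tj}$, $j\in\Gamma_t$, share the covariate vector $\x_t$ of period $t$. The wind speeds of the cyclones of one year are an example, and their upper quantiles are of particular interest in climate studies. \citet{deb} analyse such data by computing a sample quantile in every period and smoothing it against the covariates. Their theory assumes that $|\Gamma_t|\to\infty$. Yet their cyclone record has at most 47 storms in a year, the years with fewer than ten are discarded, and the probability level goes up to $0.95$. With $k$ replicates, the sample quantile at every level above $1-1/k$ is simply the maximum. It is therefore natural to ask how many replicates the problem really requires.

Growing groups are also assumed in grouped quantile regression \citep{clp} and in the convergence theory of \citet{zhou} for Wasserstein regression. \citet{peng} study mean quantile functions under sparse sampling. If the distributions in different periods are unrestricted, growth is unavoidable, since the minimax risk for the mean quantile function contains a term of order $k^{-1/2}$ \citep{bary}. Some structure must link the periods. The location--scale model from which Deb and Jana start suggests the structure
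\begin{equation}\label{eq:model}
Y_{tj}=A_t+B_t\eps_{tj},
\end{equation}
where the errors have a common unknown law $F$. We let the location $A_t$ and the scale $B_t$ depend on the covariates and on unobserved shocks, with no model for either. A common shape is also the basis of regional frequency analysis \citep{hosking} and of the panel quantile method of \citet{machado}.

It is useful to recall what is known about \eqref{eq:model}. When the scale is constant, two replicates identify it by the lemma of \citet{kot}, which underlies much of the literature on repeated measurements; see \citet{li} and \citet{evd}. The operator method of \citet{hu} uses three measurements for a scalar latent variable. Its extension to two latent variables uses five, together with completeness conditions \citep{frey}. \citet{bs} and \citet{bot} identify heteroskedastic models of earnings from their panel dynamics. An older literature removes $(A_t,B_t)$ by standardising each sample, and recovers $F$ from samples of size six \citep{prok,klr}; see also \citet{zk}. With four replicates there is an easy argument. The disjoint differences $Y_{t1}-Y_{t2}$ and $Y_{t3}-Y_{t4}$ are conditionally independent measurements of the scale, so Kotlarski's lemma applies to the logarithms of their moduli. Three replicates contain no disjoint differences, and to the best of our knowledge this case has not been resolved.

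We prove that three replicates identify the whole model and that two do not. For errors with moments of all orders and almost everywhere nonzero characteristic functions, the only restriction on the latent variables is $\E B_t<\infty$. Even this can be dropped in the class of bounded error densities. The proof has to use the levels of the observations, because two different models can give exactly the same law to all the differences within a triple. Its key step is a difference equation for the Mellin transform of the scale. A quantitative form of the same equation gives the optimal rate of estimation.

The paper is organised as follows. Section~\ref{sec:method} gives the assumptions, the method and the theorems. Section~\ref{sec:ex} presents three examples that mark the limits of identification, and Section~\ref{sec:conc} concludes. The proofs are in Section~\ref{sec:proofs}.

\section{Methodology}\label{sec:method}

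\subsection{Notations and existing results}

A distribution is \emph{standardised} if it has mean zero and variance one. For $U\geqslant0$ and complex $s$, the Mellin transform $\E U^s$ is computed with the convention $0^s=0$. We call $U$ \emph{determinate} if all its moments are finite and no other law on $[0,\infty)$ has the same moments. The bounded Lipschitz distance is $\varrho(P,P')=\sup|\int h\,dP-\int h\,dP'|$, where $h$ ranges over the 1-Lipschitz functions with $|h|\leqslant1$. The letter $C$ denotes a constant that may change from line to line.

The benchmark for our work is the following result.

\begin{theorem}[Due to \citealp{kot}]\label{thm:kot}
Let $A,\eps_1,\eps_2$ be independent, with characteristic functions that do not vanish, and let $\E\eps_2=0$. Then the law of $(A+\eps_1,A+\eps_2)$ determines the laws of $A$, $\eps_1$ and $\eps_2$.
\end{theorem}

To state its extension, we define a \emph{representation} of a law on $\R^3$ to be a collection $(A,B,\eps_1,\eps_2,\eps_3)$ such that the vector $Y$ with coordinates
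\[
Y_j=A+B\eps_j,\qquad j=1,2,3,
\]
has that law. We require that $B>0$, that $(A,B)$, $\eps_1$, $\eps_2$, $\eps_3$ are mutually independent, and that each error has a finite positive variance. The origin and the unit are fixed by taking $\eps_3$ standardised. The errors need not have the same law, and $A$ and $B$ may be dependent. We write $\phi_j$ for the characteristic function of $\eps_j$, and
\[
\beta(s)=\E B^s,\qquad m(s)=\E|\eps_1-\eps_2|^s,\qquad
\gamma=\sup\{p:\E|\eps_j|^p<\infty\text{ for all }j\}.
\]

\subsection{Main assumptions and proposed method}

We first explain why a third replicate carries information about the scale. Suppose for the moment that all expectations below exist. Put $D=|Y_1-Y_2|$, $\alpha(s)=\E(AB^s)$ and $\ell(s)=\E(|\eps_1-\eps_2|^s\eps_1)$. By independence and the standardisation of $\eps_3$,
\begin{align*}
\E D^s&=m(s)\beta(s),&\E[D^s(Y_3-Y_1)]&=-\ell(s)\beta(s+1),\\
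\E[D^sY_3]&=m(s)\alpha(s),&\E[D^s(Y_3-Y_1)Y_3]&=m(s)\beta(s+2)-\ell(s)\alpha(s+1).
\end{align*}
The unknown functions $m$, $\ell$ and $\alpha$ can all be eliminated, which leaves
\begin{equation}\label{eq:key}
\frac{\beta(s+2)}{\beta(s)}
=\frac{\E[D^s(Y_3-Y_1)Y_3]}{\E D^s}-\frac{\E[D^s(Y_3-Y_1)]}{\E D^s}\cdot\frac{\E[D^{s+1}Y_3]}{\E D^{s+1}}.
\end{equation}
The right side is observable, so the data determine $\beta$ up to a factor of period two. To obtain a general theorem, we must establish this periodicity without the moments used above, and then exclude the periodic factor.

\begin{theorem}\label{thm:id}
Consider two representations of the same law. Suppose that either
\begin{itemize}
\item[(I1)] $\E|Y_1-Y_2|<\infty$, or
\item[(I2)] the errors in both representations have bounded densities.
\end{itemize}
Suppose also that in the first representation each $\phi_j$ is nonzero almost everywhere, and that at least one of the following holds:
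\begin{itemize}
\item[(T1)] the tail index $\gamma$ is infinite or irrational;
\item[(T2)] $B^2$ or $B^{-2}$ is determinate;
\item[(T3)] $\E|Y_1-Y_2|^s$ is finite and nonzero for $0\leqslant\re s\leqslant2$.
\end{itemize}
Then each of $\eps_1$, $\eps_2$, $\eps_3$ and $(A,B)$ has the same law in the two representations.
\end{theorem}

Condition (T1) covers all errors with finite moments of every order, including those that are not determined by their moments, such as the lognormal. Together with (I2), it leaves the law of $(A,B)$ completely unrestricted. Condition (T2) allows any tail index. It holds if the scale is bounded above, or bounded away from zero, or has a gamma or inverse gamma law. Condition (T3) is the analogue of the non-vanishing condition in Theorem~\ref{thm:kot}. None of the three is imposed on the competing representation.

We now return to the regression problem.

\begin{assumption}\label{as:model}
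Model \eqref{eq:model} holds with $B_t>0$ and $\{1,2,3\}\subset\Gamma_t$. The errors are iid with a continuous standardised law $F$, and are independent of the process $(\x_t,A_t,B_t)$. For the level $\tau\in(0,1)$ of interest, the equation $F(q)=\tau$ has a unique solution $q$.
\end{assumption}

The $\tau$-quantile of the response distribution in period $t$ is $Q_t^{(\tau)}=A_t+qB_t$. Our targets are
\[
\mu(x)=\E\big(Q_t^{(\tau)}\mid\x_t=x\big),\qquad \sigma^2(x)=\operatorname{Var}\big(Q_t^{(\tau)}\mid\x_t=x\big).
\]
These are the mean and variance functions of \citet{deb}, written for the true quantile of the period. The next assumption is used for the smoothing step and for ergodicity.

\begin{assumption}\label{as:ts}
The process $(\x_t,A_t,B_t)$ is strictly stationary and strongly mixing with summable coefficients, and $\E B_t<\infty$. In a neighbourhood of $x\in\R^d$, the density of $\x_t$ is bounded away from zero and infinity, the regressions of $A_t$, $B_t$, $A_t^2$, $A_tB_t$, $B_t^2$ on $\x_t$ are Lipschitz, and the regression of $|A_t|^3+B_t^3$ is bounded. The kernel $K$ is a bounded density with compact support, and $b_n=n^{-\lambda}$ with $0<\lambda<1/(2d)$.
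\end{assumption}

The estimator has two steps. The first pools all periods to estimate the shape. Let $\hat P_n$ be the empirical law of the triples $(Y_{t1},Y_{t2},Y_{t3})$, $t\leqslant n$. Let $P_{\nu,G}$ be the law of a triple when $(A,B)\sim\nu$ and the errors are iid with law $G$. Given a parameter set $\mathcal P$, choose $(\hat\nu,\hat F)\in\mathcal P$ such that
\begin{equation}\label{eq:md}
\varrho(\hat P_n,P_{\hat\nu,\hat F})\leqslant\inf_{(\nu,G)\in\mathcal P}\varrho(\hat P_n,P_{\nu,G})+n^{-1}.
\end{equation}
Put $\hat q=\hat F^{-1}(\tau)$ and $\hat\Delta=2\int\hat F(1-\hat F)$. The latter estimates $\Delta=\E|\eps_{t1}-\eps_{t2}|$.

The second step is ordinary smoothing. With $D_t=|Y_{t1}-Y_{t2}|$, let
\[
Z_t=\big(Y_{t3},\,D_t,\,Y_{t1}Y_{t2},\,D_tY_{t3},\,D_t^2/2\big),\qquad
(\hat z_1,\dots,\hat z_5)=\frac{\sum_tK((x-\x_t)/b_n)Z_t}{\sum_tK((x-\x_t)/b_n)}.
\]
Given $(\x_t,A_t,B_t)$, the mean of $Z_t$ is $(A_t,\Delta B_t,A_t^2,\Delta A_tB_t,B_t^2)$. We therefore define
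\[
\hat\mu(x)=\hat z_1+\frac{\hat q}{\hat\Delta}\hat z_2,\qquad
\hat\sigma^2(x)=\hat z_3+\frac{2\hat q}{\hat\Delta}\hat z_4+\hat q^2\hat z_5-\hat\mu(x)^2.
\]

\begin{theorem}\label{thm:cons}
Let $\mathcal P$ consist of all laws $\nu$ on $\R\times(0,\infty)$ and all standardised $G$ with $\int|y|^3dG\leqslant\kappa$. Suppose that Assumptions~\ref{as:model} and~\ref{as:ts} hold, that $\int|y|^3dF\leqslant\kappa$, that the characteristic function of $F$ is nonzero almost everywhere, and that one of (T1)--(T3) holds. Then $\|\hat F-F\|_\infty\to0$ almost surely, and $\hat\mu(x)\to\mu(x)$ and $\hat\sigma^2(x)\to\sigma^2(x)$ in probability.
\end{theorem}

Our last result gives the rate. For an integer $r\geqslant1$ and $\kappa>1$, put $\mathcal R_\kappa=[-\kappa,\kappa]\times[1/\kappa,\kappa]$. Let $\mathcal F_{r,\kappa}$ be the class of standardised distribution functions $G$ supported in $[-\kappa,\kappa]$ that satisfy $\|G^{(i)}\|_\infty\leqslant\kappa$ for $1\leqslant i\leqslant r$, and $G'\geqslant1/\kappa$ within distance $1/\kappa$ of $G^{-1}(\tau)$.

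\begin{theorem}\label{thm:rate}
Consider the models that satisfy Assumption~\ref{as:model} with $F\in\mathcal F_{r,\kappa}$ and $(A_t,B_t)\in\mathcal R_\kappa$. Let $\mathcal P$ consist of all laws $\nu$ on $\mathcal R_\kappa$ and all $G\in\mathcal F_{r,\kappa}$.
\begin{itemize}
\item[(a)] Whatever the dependence of the sequence $(A_t,B_t)$, and even if it is deterministic,
\[
\E\|\hat F-F\|_\infty\leqslant C(r,\kappa)(\log n)^{-r},\qquad n\geqslant2.
\]
Under Assumption~\ref{as:ts}, both $\hat\mu(x)-\mu(x)$ and $\hat\sigma^2(x)-\sigma^2(x)$ are $O_P((\log n)^{-r})$.
\item[(b)] Let $\kappa\geqslant\kappa_0(r,\tau)$ and fix any $k$. There is $c_0>0$ such that, for large $n$, every estimator $\check\mu$ based on $k$ replicates in each of $n$ periods satisfies
\[
\sup P\big(|\check\mu-\mu(x)|\geqslant c_0(\log n)^{-r}\big)\geqslant1/3.
\]
The supremum can be restricted to models in which $B_t$ is constant and the $A_t$ are iid and independent of the covariates.
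\end{itemize}
\end{theorem}

Thus three replicates with a latent scale attain the best rate available from any fixed number of replicates with a constant scale. Part (b) also shows that, with bounded replication, no estimator of $\mu(x)$ converges at the usual rate $(nb_n^d)^{-1/2}$ uniformly over this class.

\subsection{Implementation}

The first step needs neither a bandwidth nor the covariates. The minimisation in \eqref{eq:md} may be restricted to a countable dense family, which makes the estimator measurable. It is not a convex problem, and we make no claim about its computational cost. In the second step, the choice $b_n=n^{-1/5}$ is allowed for $d\leqslant2$. When a period has more than three replicates, any three can be used, provided they are chosen without regard to their values.

The five smoothers converge at polynomial rates under the conditions of Theorem~\ref{thm:rate}(a), and they do not depend on $\tau$. The logarithmic error in $\hat\mu$ is therefore confined to the single number $\hat q/\hat\Delta$, which is the same for all $x$. Since $\hat z_2\geqslant0$, the fitted curves for different $\tau$ do not cross when they use the same $\hat F$.

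\section{Examples}\label{sec:ex}

The errors in this section are left unstandardised. Standardising them only changes $(A,B)$.

\subsection{Two replicates do not suffice}

In the first model, let $Y_j=A+\eps_j$, where $A,\eps_1,\eps_2$ are independent standard exponential variables. In the second, let $Y_1,Y_2$ be conditionally independent and uniform on a random interval $[L,U]$, where $(L,U)$ has density $(u-l)^2e^{-l-u}$ on $0<l<u$. For $0<y_1<y_2$, the two joint densities are
\[
\int_0^{y_1}e^{a-y_1-y_2}\,da\qquad\text{and}\qquad\int_0^{y_1}\!\int_{y_2}^\infty e^{-l-u}\,du\,dl.
\]
Both equal $(1-e^{-y_1})e^{-y_2}$. Both models satisfy (I1), (I2) and (T1), and their error characteristic functions are nonzero almost everywhere. The mean quantile is $1-\log(1-\tau)$ in the first model and $1/2+3\tau$ in the second. At $\tau=0.99$ these are $5.61$ and $3.47$.

\subsection{The differences of three replicates do not suffice}

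If $u_1+u_2+u_3=0$, then $\prod_j\tanh u_j=-\sum_j\tanh u_j$ and $\sum_j\sin2u_j=-4\prod_j\sin u_j$. Combining these identities with $\tanh u=2\int_0^\infty\sin(2bu)/\sinh(\pi b)\,db$ gives
\begin{equation}\label{eq:tanh}
\prod_{j=1}^3\frac{\tanh u_j}{u_j}=\int_0^\infty\prod_{j=1}^3\frac{\sin bu_j}{bu_j}\,\frac{8b^3}{\sinh\pi b}\,db.
\end{equation}
The integral formula also shows that $\tanh(u)/u$ is the characteristic function of a scale mixture of uniform laws, with unbounded support and exponential tails. Letting $u\to0$ in \eqref{eq:tanh} shows that $8b^3/\sinh\pi b$ is a probability density. Hence $(Y_1-Y_3,Y_2-Y_3)$ has the same law in two models. One has these unbounded errors and $B=1$. The other has uniform errors on $[-1,1]$ and a scale with density $8b^3/\sinh\pi b$. No method based only on the residuals within a triple can distinguish them, although Theorem~\ref{thm:id} applies to both.

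\subsection{A condition on the characteristic function is needed}

This phenomenon is classical for a constant scale. Let $f_0(y)$ be the density proportional to $y^{-4}\sin^4(y/4)$, whose Fourier transform vanishes outside $[-1,1]$. Take $A\sim f_0$, $B=1$, and errors with density $f_0(y)(1\pm\frac12\sin Wy)$. The two error laws are distinct, and for $W>k+1$ they have the same mean and variance. In that case the integral \eqref{eq:diff} below vanishes identically, so $k$ replicates have the same law under both signs.

\section{Concluding remarks}\label{sec:conc}

We have shown that a time series of quantiles with a common shape can be analysed with three replicates per period, and in general with no fewer. The result holds at every fixed probability level, including levels far above that of the largest observation in a period. Its price is a logarithmic rate, which is unavoidable over ordinary smoothness classes. Theorem~\ref{thm:id} itself involves no time series structure. It applies equally to repeated measurements whose precision varies between subjects, and to short panels with individual levels and volatilities.

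Some questions remain. We do not know whether (T1)--(T3) can be dropped altogether. A counterexample would need a rational tail index, a scale for which neither $B^2$ nor $B^{-2}$ is determinate, and a failure of (T3), all at once. Errors with infinite variance are not covered. It would also be useful to find fast algorithms, and smaller classes of shapes on which three replicates give polynomial rates.

\begin{thebibliography}{99}\small

\bibitem[arXiv:2612.35086(2026)]{bary} arXiv:2612.35086. Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. Preprint, 2026.

\bibitem[Botosaru(2023)]{bot} I. Botosaru. Time-varying unobserved heterogeneity in earnings shocks. \emph{Journal of Econometrics}, 235:1378--1393, 2023.

\bibitem[Botosaru and Sasaki(2018)]{bs} I. Botosaru and Y. Sasaki. Nonparametric heteroskedasticity in persistent panel processes: an application to earnings dynamics. \emph{Journal of Econometrics}, 203:283--296, 2018.

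\bibitem[Chetverikov et~al.(2016)]{clp} D. Chetverikov, B. Larsen and C. Palmer. IV quantile regression for group-level treatments, with an application to the distributional effects of trade. \emph{Econometrica}, 84:809--833, 2016.

\bibitem[Deb and Jana(2021)]{deb} S. Deb and K. Jana. Nonparametric quantile regression for time series with replicated observations and its application to climate data. arXiv:2107.02091, 2021.

\bibitem[Evdokimov and White(2012)]{evd} K. Evdokimov and H. White. Some extensions of a lemma of Kotlarski. \emph{Econometric Theory}, 28:925--932, 2012.

\bibitem[Fan(1991)]{fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics}, 19:1257--1272, 1991.

\bibitem[Freyberger(2018)]{frey} J. Freyberger. Non-parametric panel data models with interactive fixed effects. \emph{Review of Economic Studies}, 85:1824--1851, 2018.

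\bibitem[H\"ormander(1990)]{hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.

\bibitem[Hosking and Wallis(1997)]{hosking} J. R. M. Hosking and J. R. Wallis. \emph{Regional Frequency Analysis}. Cambridge University Press, 1997.

\bibitem[Hu and Schennach(2008)]{hu} Y. Hu and S. M. Schennach. Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76:195--216, 2008.

\bibitem[Kagan et~al.(1973)]{klr} A. M. Kagan, Yu. V. Linnik and C. R. Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.

\bibitem[Kotlarski(1967)]{kot} I. Kotlarski. On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics}, 20:69--76, 1967.

\bibitem[Li and Vuong(1998)]{li} T. Li and Q. Vuong. Nonparametric estimation of the measurement error model using multiple indicators. \emph{Journal of Multivariate Analysis}, 65:139--165, 1998.

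\bibitem[Machado and Santos Silva(2019)]{machado} J. A. F. Machado and J. M. C. Santos Silva. Quantiles via moments. \emph{Journal of Econometrics}, 213:145--173, 2019.

\bibitem[Peng et~al.(2026)]{peng} J. Peng, F. Stijven, L. Wang and P. B. Gilbert. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096, 2026.

\bibitem[Prokhorov(1965)]{prok} Yu. V. Prokhorov. On a characterisation of a class of probability distributions by those of some statistics. \emph{Theory of Probability and its Applications}, 10:438--445, 1965.

\bibitem[Rudin(1973)]{rudin} W. Rudin. Limits of ratios of tails of measures. \emph{Annals of Probability}, 1:982--994, 1973.

\bibitem[Widder(1941)]{widder} D. V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.

\bibitem[Zhou and M\"uller(2023)]{zhou} Y. Zhou and H.-G. M\"uller. Wasserstein regression with empirical measures and density estimation for sparse data. arXiv:2308.12540, 2023.

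\bibitem[Zinger and Kagan(1977)]{zk} A. A. Zinger and A. M. Kagan. A note on the problem of reconstructing the type of a distribution. \emph{Theory of Probability and its Applications}, 21:389--392, 1977.

\end{thebibliography}

\section{Proofs}\label{sec:proofs}

Call a function \emph{regular} on a strip or rectangle if it is continuous there and analytic in the interior. By Schwarz reflection, a regular function that vanishes on a boundary segment vanishes identically. We also use Landau's theorem: if the Laplace transform of a positive measure has a finite abscissa of convergence, then that real point is a singularity \citep[Chapter II, Theorem 5b]{widder}. The following consequence is standard.

\begin{lemma}\label{lem:landau}
Let $U\geqslant0$, $0<p\leqslant\infty$ and $H=\{|\im s|<h_0\}$. Suppose that, for small imaginary $s$, $\E U^s$ equals a function $f(s)$ that is regular on $H\cap\{0\leqslant\re s<p\}$. Then $\E U^s$ exists and equals $f(s)$ on that whole set.
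\end{lemma}

\begin{proof}
The function $\E[U^s;U>1]$ is regular on $\re s\leqslant0$. On a segment of the imaginary axis around zero it agrees with $f(s)-\E[U^s;U\leqslant1]$, which is regular on the other side. By Morera's theorem it continues analytically along $[0,p)$. By Landau's theorem it converges there. The equality follows by continuation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
A tilde marks the second representation. Let $R(y)=\max_jy_j-\min_jy_j$. Let $\Omega$ be the set of bounded complex Borel functions on $\R^3$ that vanish where $R=0$ and are invariant under $y\mapsto a\bm1+by$, $b>0$. For $\omega\in\Omega$ and $\eps=(\eps_1,\eps_2,\eps_3)$, put
\[
M(s,\omega)=\E[\omega(\eps)R(\eps)^s],\qquad N(s,\omega)=\E[\eps_3\,\omega(\eps)R(\eps)^s].
\]
We omit $\omega$ when it is the indicator of $\{R>0\}$. The function $M$ is regular on $0\leqslant\re s\leqslant2$, and $N$ is regular on $0\leqslant\re s\leqslant1$. Under (I2) we have $P(R(\eps)\leqslant\delta\mid\eps_3)\leqslant C\delta^2$, so that
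\begin{equation}\label{eq:neg}
\E[(1+|\eps_3|)/R(\eps)]<\infty,
\end{equation}
and both strips extend to $\re s=-1$. The same statements hold with tildes.

\medskip\noindent\emph{Step 1: the differences.}
Computing $\E[\omega(Y)R(Y)^s]$ in both representations gives
\begin{equation}\label{eq:s1}
\beta(s)M(s,\omega)=\tilde\beta(s)\tilde M(s,\omega),\qquad\re s=0.
\end{equation}
Under (I1), both scales have finite means and \eqref{eq:s1} also holds on $\re s=1$. The functions $\beta$ and $\tilde\beta$ are nonzero for small imaginary $s$. Hence, first for such $s$ and then by continuation,
\begin{equation}\label{eq:cross}
\tilde M(s,\omega)M(s)=M(s,\omega)\tilde M(s),\qquad0\leqslant\re s\leqslant2.
\end{equation}
Define $c(s)=\tilde M(s)/M(s)$ wherever $M(s)\neq0$. Then $c(0)=1$ and
\begin{equation}\label{eq:c}
\tilde M(s,\omega)=c(s)M(s,\omega).
\end{equation}
This holds for every pair $(s,\omega)$, so $\omega$ may be chosen to depend on $s$. The choice $\omega=(|y_1-y_2|/R)^s$ gives $\tilde m=cm$. Our aim is to show that $c\equiv1$.

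\medskip\noindent\emph{Step 2: the levels.}
Let $\eta$ be a copy of $\eps$ that is independent of both representations. Fix $\omega\in\Omega$ and a continuous function $g$ with compact support in $(0,\infty)$. Define
\[
h(y)=\E\big[\{\omega(y)-\omega(\eta)\}\,g(R(y)R(\eta))\big].
\]
This function is bounded, and $h(y+a\bm1)=h(y)$. By antisymmetry, $\E h(b\eps)=0$ for every $b>0$. Also $\E h(b\tilde\eps)=0$ for every $b>0$. Indeed, the finite measure $\E[\omega(\tilde\eps)-\omega(\eta);R(\tilde\eps)R(\eta)\in\cdot\,]$ on $(0,\infty)$ has Mellin transform zero, by \eqref{eq:cross}. Conditioning on $(A,B)$, we obtain, as $u\to0$,
\[
\frac{\E[h(Y)e^{iuY_3}]}{iu}
=\E\Big[e^{iuA}h(B\eps)\frac{e^{iuB\eps_3}-1}{iu}\Big]\longrightarrow\E[B\eps_3h(B\eps)].
\]
Under (I1) the integrand is dominated by $CB|\eps_3|$. Under (I2) it is dominated by $C|\eps_3|/R(\eps)$, because $|g(v)|\leqslant C/v$ and \eqref{eq:neg} holds. The same argument applies to the second representation, and the two limits must agree.

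As $g$ is arbitrary, the measure
\[
\E\big[B\eps_3\{\omega(\eps)-\omega(\eta)\};\,BR(\eps)R(\eta)\in dv\big]
\]
on $(0,\infty)$ is unchanged when $(B,\eps)$ is replaced by $(\tilde B,\tilde\eps)$. Put $s_0=0$ under (I1) and $s_0=-1$ under (I2). After multiplication by $v^{s_0}$ the measure is finite. Its Mellin transform on the line $\re s=s_0$ gives
\[
\beta(s+1)\{N(s,\omega)M(s)-N(s)M(s,\omega)\}
=\tilde\beta(s+1)\{\tilde N(s,\omega)M(s)-\tilde N(s)M(s,\omega)\}.
\]
For $s$ near $s_0$ on this line, \eqref{eq:s1} allows us to replace $\beta(s+1)$ by $\tilde M(s+1)$ and $\tilde\beta(s+1)$ by $M(s+1)$. Both sides are then regular on $s_0\leqslant\re s\leqslant1$, so they agree on that strip. Thus, for $0\leqslant\re s\leqslant1$ with $M(s)M(s+1)\neq0$,
\begin{equation}\label{eq:N}
\tilde N(s,\omega)=c(s+1)N(s,\omega)+e(s)M(s,\omega),
\end{equation}
where $e(s)=\{\tilde N(s)-c(s+1)N(s)\}/M(s)$ does not depend on $\omega$.

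\medskip\noindent\emph{Step 3: periodicity.}
Take $\omega=(|y_1-y_2|/R)^s$ in \eqref{eq:N}. Both $N(s,\omega)$ and $\tilde N(s,\omega)$ vanish, because the third error is centred and independent of the other two. So $e(s)m(s)=0$, and by continuity $e=0$ wherever it is defined.

Next let $s$ be imaginary, and apply \eqref{eq:N} at $s+1$ with $\omega=|y_1-y_2|^s(y_3-y_1)/R^{s+1}$. Here
\[
N(s+1,\omega)=\E[|\eps_1-\eps_2|^s(\eps_3-\eps_1)\eps_3]=m(s),
\]
and likewise $\tilde N(s+1,\omega)=\tilde m(s)$. Hence $\tilde m(s)=c(s+2)m(s)$. Comparison with $\tilde m=cm$ yields
\begin{equation}\label{eq:per}
c(s+2)=c(s)
\end{equation}
whenever $m(s)M(s)M(s+1)M(s+2)\neq0$. This is a dense open subset of the imaginary axis, and it contains zero.

Both $M$ and $\tilde M$ are positive on $[0,2]$. By \eqref{eq:per} and Morera's theorem, $c$ extends to an analytic, zero-free function of period two on a horizontal strip $H=\{|\im s|<h_0\}$. It is positive on $\R$ and equals one at the even integers. By independence, $R(\eps)$ has a finite moment of order $p>0$ exactly when all three errors do. Lemma~\ref{lem:landau}, applied to $R(\tilde\eps)$ and to $R(\eps)$, therefore gives $\tilde\gamma=\gamma$. By continuation, \eqref{eq:c} holds on $H\cap\{0\leqslant\re s<\gamma\}$.

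\medskip\noindent\emph{Step 4: $c\equiv1$ under (T1).}
It is enough to find one irrational $p$ such that
\begin{equation}\label{eq:mult}
c(w+p)=c(w)c(p)\quad\text{for all small imaginary }w.
\end{equation}
Indeed, this identity then holds on $H$, and $c'/c$ has the two periods $2$ and $p$. So $c'/c$ is constant. Since $c$ is periodic and positive on $\R$, it follows that $c\equiv1$.

We obtain \eqref{eq:mult} from triples in which one error is much larger than the others. For $y\in\R^3$, let $V_j=\min_{i\neq j}|y_j-y_i|$, and let $D_j$ be the distance between the two coordinates other than $y_j$. Let $a\geqslant b$ be the two largest of the three numbers $1\vee|y_i|$. Then
\begin{equation}\label{eq:V}
\big|V_j-|y_j|\big|\leqslant b,\qquad V_j\vee|y_j|\leqslant a+b.
\end{equation}
If $|y_j|$ is the largest modulus, this is the triangle inequality. Otherwise it follows from $|y_j|\leqslant b$ and $0\leqslant V_j\leqslant|y_j|+b$.

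Evaluate these quantities at $y=\eps$. For small imaginary $w$, put
\[
m_j(w)=\E D_j^w,\qquad L_j(p)=\E|\eps_j|^p,\qquad\rho_j(w,p)=\E[D_j^w(V_j^p-|\eps_j|^p)].
\]
Note that $m_j(w)\neq0$. For $1\leqslant p<\gamma$, independence gives $\E[D_j^wV_j^p]=m_j(w)L_j(p)+\rho_j(w,p)$. By \eqref{eq:c}, passing to the second representation multiplies this expectation by $c(w+p)$, and multiplies $m_j(w)$ by $c(w)$. Therefore
\begin{equation}\label{eq:r}
c(w)\tilde L_j(p)-c(w+p)L_j(p)=r_j(w,p):=\frac{c(w+p)\rho_j(w,p)-\tilde\rho_j(w,p)}{m_j(w)}.
\end{equation}
Eliminating $\tilde L_j$ by means of the case $w=0$, we get
\begin{equation}\label{eq:br}
\{c(w)c(p)-c(w+p)\}L_j(p)=r_j(w,p)-c(w)r_j(0,p).
\end{equation}

Suppose first that $\gamma<\infty$. By \eqref{eq:V}, the integrand of $\rho_j$ has modulus at most $|p|\,b\,(2a)^{\re p-1}$ for complex $p$ with $\re p\geqslant1$. The numbers $a$ and $b$ come from different coordinates. Summing over ordered pairs of coordinates and using independence shows that this bound is integrable when $\re p<\gamma+1$. The same is true for $\tilde\rho_j$, so the right side of \eqref{eq:br} is analytic at $p=\gamma$. For some $j$, the function $L_j$ is singular at $\gamma$, by Landau's theorem. The factor in braces must therefore vanish at $p=\gamma$. This is \eqref{eq:mult}.

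Suppose now that $\gamma=\infty$. We use a dichotomy for convolutions in the spirit of \citet{rudin}. Let $\mathcal E(p)$ be the sum of $\E[(a+b)^p-a^p]$ over the two representations. Let $S(p)$ be the sum of $\E(1\vee|\xi|)^p$ over all six errors $\xi$. For real $p\geqslant1$, \eqref{eq:V}, convexity and the periodicity of $c$ give $|r_j(w,p)|\leqslant C\mathcal E(p)$, with $C$ independent of $p$. Since $\mathcal E(p)\geqslant1$, the case $w=0$ of \eqref{eq:r} gives
\begin{equation}\label{eq:S}
S(p)\leqslant C\sum_jL_j(p)+C\mathcal E(p).
\end{equation}
Fix an irrational $\vartheta\in(0,1)$. For integers $n\geqslant2$ and $0<v\leqslant1$,
\[
(1+v)^{n+\vartheta}-1\leqslant3\{(1+v)^n-1\}\leqslant6\sum_{l=1}^{n-1}\binom nlv^l.
\]
Take $v=b/a$, multiply by $a^{n+\vartheta}$ and use $b\geqslant1$. Summing again over ordered pairs of coordinates gives
\begin{equation}\label{eq:conv}
\mathcal E(n+\vartheta)\leqslant6\sum_{l=1}^{n-1}\binom nlS(l+\vartheta)S(n-l+\vartheta).
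\end{equation}

There are two cases. In the first, $\mathcal E(n+\vartheta)/S(n+\vartheta)\to0$ along a subsequence, in which we may take $n$ of fixed parity. By \eqref{eq:S}, $\mathcal E=o(\sum_jL_j)$ along this subsequence. The factor in braces in \eqref{eq:br} is constant along it, by periodicity. Summing \eqref{eq:br} over $j$ shows that this constant is zero. So \eqref{eq:mult} holds with $p=n+\vartheta$.

In the second case, $S(n+\vartheta)\leqslant C\mathcal E(n+\vartheta)$ for all $n\geqslant2$. By \eqref{eq:conv}, the numbers $v_n=S(n+\vartheta)/n!$ satisfy $v_n\leqslant C\sum_{l=1}^{n-1}v_lv_{n-l}$. Comparison with the recursion for the Catalan numbers gives $v_n\leqslant(4C)^{n-1}v_1^n$. All six errors thus have an exponential moment. Since $c(2n)=1$, the variables $|\eps_1-\eps_2|$ and $|\tilde\eps_1-\tilde\eps_2|$ have the same even moments, and so the same law. Hence $\tilde m=m$ and $c\equiv1$.

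\medskip\noindent\emph{Step 5: $c\equiv1$ under (T2) or (T3).}
By \eqref{eq:s1}, $\tilde\beta=\beta/c$ for small imaginary $s$. If $B^2$ is determinate, Lemma~\ref{lem:landau} gives $\E\tilde B^{2n}=\E B^{2n}$ for all $n$. So $\tilde B$ has the law of $B$, and $c\equiv1$. If $B^{-2}$ is determinate, apply the same argument to $1/\tilde B$.

Under (T3), neither $m$ nor $\tilde m$ vanishes on $0\leqslant\re s\leqslant2$. Then \eqref{eq:per} holds on the whole axis for $c=\tilde m/m$, and $c$ extends to an entire function without zeros. Put $u=\log|c|$. In the strip, $u$ is the difference of the positive harmonic functions $C-\log|m|$ and $C-\log|\tilde m|$. Map the strip to a half-plane by $s\mapsto e^{i\pi(s-1)/2}$. Harnack's inequality then gives
\[
|u(x+iy)|\sin(\pi x/2)\leqslant Ce^{\pi|y|/2},\qquad0<x<2.
\]
As $u$ is harmonic with period two, its $l$th Fourier coefficient in $x$ has the form $u_l(y)=a_le^{\pi ly}+b_le^{-\pi ly}$ for $l\geqslant1$. The $(l+1)$th coefficient of $u\sin^2(\pi x/2)$ is $(2u_{l+1}-u_l-u_{l+2})/4$, and it is $O(e^{\pi|y|/2})$. Letting $y\to\pm\infty$ forces $a_l=b_l=0$. So $u$ is an affine function of $y$. It is also even in $y$, hence constant, and $c\equiv1$.

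\medskip\noindent\emph{Step 6: recovering the laws.}
We now have $\tilde M(s,\omega)=M(s,\omega)$ for all imaginary $s$ and all $\omega$. Thus $(\eps_1-\eps_3,\eps_2-\eps_3)$ has the same law in both representations. We continue as in Kotlarski's argument. The ratios $\chi_j=\tilde\phi_j/\phi_j$ are defined almost everywhere, and
\[
\chi_1(u)\chi_2(v)\chi_3(-u-v)=1
\]
wherever all three are defined. Near zero they are continuous and nonzero, so there $\chi_j(u)=e^{\zeta u}$ with a common $\zeta$. Since $\E\eps_3=\E\tilde\eps_3$, we have $\zeta=0$. For each small $v$, it follows that $\chi_1(u)\chi_3(-u-v)=1$ for almost all $u$. So $\chi_3$ is invariant, almost everywhere, under every small translation. It is therefore almost everywhere constant, and the constant is one. Then $\chi_1=\chi_2=1$ almost everywhere as well, and the error laws agree.

Finally, for imaginary $s$ and real $u$,
\[
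\E[|Y_1-Y_2|^se^{iuY_3}]=m(s)\,\E[B^se^{iuA}\phi_3(uB)].
\]
The function $m$ is nonzero on a dense subset of the axis. So the measure $\phi_3(ub)\,\E[e^{iuA};B\in db]$ is the same in both representations. By Fubini's theorem, for almost every $u$ both $\phi_3(uB)$ and $\phi_3(u\tilde B)$ are almost surely nonzero. For such $u$ we may divide by $\phi_3(ub)$. By continuity, $(A,B)$ and $(\tilde A,\tilde B)$ have the same characteristic function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Let $\nu$ be the law of $(A_t,B_t)$. Adjoining the independent errors preserves strong mixing, so $\hat P_n\to P_{\nu,F}$ weakly almost surely, by the ergodic theorem. By \eqref{eq:md}, also $P_{\hat\nu,\hat F}\to P_{\nu,F}$. Fix a realisation on which this holds.

The class of error laws in $\mathcal P$ is weakly compact. Within it, $\E(\eps_1-\eps_2)^2=2$ and the third moments are bounded, so $P(|\eps_1-\eps_2|>1)$ is bounded below. Hence tightness of $Y_1-Y_2$ implies tightness of $B$ under $\hat\nu$, and then of $A=Y_3-B\eps_3$. Every subsequence of $(\hat\nu,\hat F)$ thus has a limit point $(\tilde\nu,\tilde F)$, with $\tilde\nu$ on $\R\times[0,\infty)$ and $P_{\tilde\nu,\tilde F}=P_{\nu,F}$. Since $F$ is continuous, ties have probability zero, and $\tilde\nu$ has no mass at $B=0$. Theorem~\ref{thm:id} gives $\tilde F=F$. Therefore $\|\hat F-F\|_\infty\to0$ and $\hat q\to q$. By uniform integrability, $\hat\Delta\to\Delta$.

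Let $z_i=\E(Z_{ti}\mid\x_t=x)$ and $K_t=b_n^{-d}K((x-\x_t)/b_n)$. The mean of $n^{-1}\sum_tK_t$ is bounded below, and the mean of $n^{-1}\sum_tK_t(Z_{ti}-z_i)$ is $O(b_n)$. If $Z_t$ is bounded, the covariance inequality for strongly mixing variables bounds both variances by $C/(nb_n^{2d})$. In that case
\begin{equation}\label{eq:nw}
\hat z_i-z_i=O_P(b_n+n^{-1/2}b_n^{-d}).
\end{equation}
In general, $\E(|Z_{ti}|^{3/2}\mid\x_t)$ is bounded near $x$. Truncating $Z_{ti}$ at a level $T$ therefore changes the second average by $O(T^{-1/2})$ in $L^1$, uniformly for large $n$. So $\hat z_i\to z_i$ in probability, and the result follows.
\end{proof}

The rate rests on a quantitative form of identification.

\begin{lemma}\label{lem:stab}
Let $F,\tilde F\in\mathcal F_{r,\kappa}$, let $\nu,\tilde\nu$ be laws on $\mathcal R_\kappa$, and let $\varrho(P_{\nu,F},P_{\tilde\nu,\tilde F})\leqslant\delta\leqslant1/2$. Then $\|\tilde F-F\|_\infty\leqslant C\{\log(1/\delta)\}^{-r}$, where $C$ depends only on $r$ and $\kappa$.
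\end{lemma}

\begin{proof}
Apply \eqref{eq:key} at an integer $l\geqslant0$. The triples lie in a fixed cube. On it, every integrand in \eqref{eq:key} has supremum and Lipschitz constant at most $C^{l+1}$. The denominators satisfy $\E D^l\geqslant(\E D)^l\geqslant\kappa^{-2l}$. So the two values of $\beta(l+2)/\beta(l)$, which lie in $[\kappa^{-2},\kappa^2]$, differ by at most $C^{l+1}\delta$. Put $c_l=\beta(l)/\tilde\beta(l)$, which lies in $[\kappa^{-2l},\kappa^{2l}]$. Then $|\log c_{l+2}-\log c_l|\leqslant C^{l+1}\delta$. Summation gives
\[
|c_l-1|\leqslant C^l\delta\quad(l\text{ even}),\qquad|c_l-c_1|\leqslant C^l\delta\quad(l\text{ odd}).
\]

Let $\xi$ be either $\eps_1-\eps_2$ or $\eps_1+\eps_2-2\eps_3$. Since $B\xi$ is a linear function of $Y$, we have $|\E\tilde\xi^l-c_l\E\xi^l|\leqslant C^l\delta$. The first two moments of $\xi$ and $\tilde\xi$ agree exactly. With $\psi(u)=\E e^{u\eps_1}$, the moment generating functions of the two contrasts are
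\[
I(u)=\psi(u)\psi(-u),\qquad J(u)=\psi(u)^2\psi(-2u).
\]
Let $J_e$ and $J_o$ be the even and odd parts of $J$. Summing the power series gives, for real $u$,
\[
|\tilde I-I|+|\tilde J_e-J_e|\leqslant C\delta u^4e^{C|u|},\qquad
|\tilde J_o-c_1J_o|\leqslant C\delta|u|^3e^{C|u|},
\]
and $|J_o|+|\tilde J_o|\leqslant C|u|^3e^{C|u|}$. The unknown factor $c_1$ is controlled by the identity $J_e(u)^2-J_o(u)^2=I(u)^2I(2u)$, which holds in both models. Together with $c_1>0$, it implies
\[
(c_1-1)^2J_o^2\leqslant|c_1^2-1|J_o^2\leqslant C\delta u^4e^{C|u|}.
\]
Consequently $|\tilde J-J|\leqslant C\sqrt\delta\,u^2e^{C|u|}$. By Jensen's inequality $J,\tilde J\geqslant1$, so the same bound holds for $|\log\tilde J-\log J|$.

Put $\rho(u)=u^{-1}\log\{\tilde\psi(u)/\psi(u)\}$, which tends to zero as $u\to0$. The last bound reads $|\rho(u)-\rho(-2u)|\leqslant C\sqrt\delta\,|u|e^{C|u|}$. Summing it along the points $(-2)^{-j}u$, $j\geqslant1$, gives $|\rho(u)|\leqslant C\sqrt\delta\,|u|e^{C|u|}$. Hence, for $T\geqslant1$, we have $|\tilde\psi-\psi|\leqslant\sqrt\delta\,e^{CT}$ on $[-2T,2T]$.

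The function $\tilde\psi-\psi$ is entire, and it is bounded by $e^{CT}$ on the disc of radius $2T$. In either half-disc, the diameter has harmonic measure at least $1-(4/\pi)\arctan(1/2)>2/5$ at the points $iv$ with $|v|\leqslant T$. By the two-constants theorem, the characteristic functions satisfy
\[
|\tilde\phi(v)-\phi(v)|\leqslant\delta^{1/5}e^{CT},\qquad|v|\leqslant T.
\]
Also $|\tilde\phi(v)-\phi(v)|\leqslant v^2$. The geometric mean of the two bounds is $|v|\delta^{1/10}e^{CT}$.

Finally, take a Schwartz kernel whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Smooth $\tilde F-F$ with this kernel at bandwidth $1/T$. Taylor's formula and Fourier inversion give
\[
\|\tilde F-F\|_\infty\leqslant CT^{-r}+C\int_{-T}^T\frac{|\tilde\phi(v)-\phi(v)|}{|v|}\,dv\leqslant CT^{-r}+\delta^{1/10}e^{CT}.
\]
Take $T$ to be a small multiple of $\log(1/\delta)$. If this makes $T<1$, the lemma is trivial.
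\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a) Condition on the sequence $(A_t,B_t)_{t\leqslant n}$, and let $\nu_n$ be its empirical law. The triples are then independent, and their average law is $P_{\nu_n,F}$. Partition the fixed cube that contains them into cells of side $h=n^{-1/5}$. The Cauchy--Schwarz inequality, applied to the cell frequencies, gives
\[
\E\varrho(\hat P_n,P_{\nu_n,F})\leqslant C\{h+(nh^3)^{-1/2}\}\leqslant Cn^{-1/5}.
\]
Since $(\nu_n,F)\in\mathcal P$, \eqref{eq:md} and Markov's inequality show that $\varrho(P_{\hat\nu,\hat F},P_{\nu_n,F})\leqslant n^{-1/10}$, except on an event of probability at most $Cn^{-1/10}$. Lemma~\ref{lem:stab} gives the bound for $\hat F$. The bounded support and the lower bound on $F'$ near $q$ imply $|\hat q-q|+|\hat\Delta-\Delta|\leqslant C\|\hat F-F\|_\infty$. The remaining claims follow from \eqref{eq:nw}.

(b) We use an oscillating perturbation, as is usual in deconvolution \citep{fan}, and a cutoff built by repeated convolution \citep[Section 1.4]{hor}. Put $\eta=\min(\tau,1-\tau)/2$ and $L=\lceil2\log n\rceil$. Convolve the uniform density on $[-1,1]$ with a fixed smooth even density on $[-\eta,\eta]$, and then with $L$ uniform densities on $[-\eta/L,\eta/L]$. The result $f_0$ is even, is supported in $[-2,2]$, and is at most $1/2$. It equals $1/2$ within distance $\eta$ of its $\tau$-quantile $y_\tau=2\tau-1$. Each derivative of fixed order is bounded uniformly in $n$, and $\|f_0^{(i)}\|_\infty\leqslant(L/\eta)^i$ for $i\leqslant L$.

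Choose $W\geqslant e(k+1)L/\eta$ with $\cos Wy_\tau=1$ and $W=O(\log n)$. Put $\theta=W^{1-r}/2$ and
\[
f_\pm(y)=f_0(y)(1\pm\theta\sin Wy).
\]
These are densities, because $f_0$ is even. Consider the two models $Y_{tj}=U_t+\zeta_{tj}$, with independent $U_t\sim f_0$ and $\zeta_{tj}\sim f_\pm$. The derivatives of $f_\pm$ up to order $r-1$ are bounded in terms of $r$ and $\tau$. Moreover $f_\pm\leqslant1$ everywhere, $f_\pm\geqslant1/4$ within distance $\eta$ of $y_\tau$, and the variances lie in $[1/12,4]$.

Integrate by parts $L$ times, noting that all derivatives of $f_0$ vanish at $y_\tau$. This gives
\[
\int_{-\infty}^{y_\tau}f_0(y)\sin Wy\,dy=-\frac1{2W}+O(e^{-L}).
\]
The two distribution functions therefore take the values $\tau\mp W^{-r}(1/4+o(1))$ at $y_\tau$. Their $\tau$-quantiles tend to $y_\tau$ and differ by at least $W^{-r}/4$ for large $n$. These quantiles are the two values of $\mu(x)$. After the errors are standardised, both models belong to the stated class, provided $\kappa\geqslant\kappa_0(r,\tau)$.

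The difference of the two joint densities of $k$ replicates is
\begin{equation}\label{eq:diff}
\int f_0(a)\prod_{j=1}^kf_0(y_j-a)\Big[\prod_{j=1}^k\{1+\theta\sin W(y_j-a)\}-\prod_{j=1}^k\{1-\theta\sin W(y_j-a)\}\Big]da.
\end{equation}
The expression in square brackets is a trigonometric polynomial in $Wa$ with only odd frequencies. The moduli of its coefficients sum to at most $2^{k+1}$. By Leibniz's rule, the factor in front of it has $L$th derivative at most $\{(k+1)L/\eta\}^L\leqslant(W/e)^L$. Integrating by parts $L$ times bounds \eqref{eq:diff} by $2^{k+3}e^{-L}$. Both joint densities are supported in $[-4,4]^k$. Hence the total variation distance between the laws of the full data is $O(ne^{-L})=o(1)$. Every test between the two models then has error probabilities with sum $1-o(1)$, and (b) follows.
\end{proof}

\end{document}
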